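# Diagonal Scaling in ADMM and the Entropy of the Active Set

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study how to choose one diagonal scaling for the alternating direction method of multipliers (ADMM) when it is applied to many convex quadratic programs with the same matrices. We show that every scaling defines a probability distribution $P$ on the active sets, given by the determinants of the linearized ADMM residuals. Started near a nondegenerate solution with active set $S$, ADMM with full-memory Anderson acceleration reduces its residual by a factor $\epsilon$ within $\lceil\log_2(1/P(S))+\log_2(1/\epsilon)\rceil$ steps. Neither strong convexity nor full row rank of the constraint matrix is assumed, and the residual bound behind this count is attained. The average of the first term is a cross-entropy. A scaling minimizes it if and only if the leverage score of each constraint equals the probability that the constraint is active. The same cross-entropy bounds the local rate of unaccelerated ADMM from both sides. In an example with $m$ constraints and worst-case local starts, the proposed scaling needs $O(\log m)$ accelerated steps on average, while the scaling with the smallest condition number needs $\Omega(m)$ for every step-size.

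## I. INTRODUCTION

Convex quadratic programs

$$\begin{aligned}&\text{minimize}&&\tfrac12x^THx+h^Tx\\&\text{subject to}&&l\le Ax+a\le u\end{aligned}\tag{1}$$

are often solved repeatedly with fixed matrices $H$ and $A$ and changing vectors, for instance in model predictive control. The alternating direction method of multipliers (ADMM), a form of Douglas-Rachford splitting [4], suits this situation. A diagonal scaling of the constraints and one factorization can be computed offline and then used for all instances [19].

The established way to choose the scaling is to minimize a condition number. If $H$ is positive definite and $A$ has full row rank, the global rate bounds in [8], [9], [10] are optimized by the diagonal $E$ that minimizes the condition number of $EAH^{-1}A^TE$. When the rank condition fails, Giselsson and Boyd [9] propose the pseudo condition number as a heuristic. They evaluate their scaling by the average number of iterations over the instances met by a controller. Neither criterion, however, uses any information about these instances.

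Such information matters, since the local behavior of ADMM is determined by the active set [3], [15]. Active constraints call for large penalties and inactive constraints for small ones. This is exploited in [21], [24] by changing the penalties during the iterations, which changes the matrix to be factored. Learned and online adaptation is studied in [12], [27]. A scaling that is fixed offline must instead serve many active sets at once.

The local phase can be shortened without a new factorization by Anderson or Krylov acceleration [25], [6], [18]. For strongly convex problems with equality constraints and condition number $\kappa$, it is shown in [26] that this takes on the order of $\sqrt\kappa$ steps per digit in the worst case, and $\kappa^{1/4}$ under further spectral assumptions.

In this paper, we ask how a scaling divides its benefit among the active sets, and how it should be divided when their frequencies are known. We show that the division obeys a conservation law. The Jacobian determinants of the ADMM residual, one for each active set $S$, are nonnegative numbers $P(S)$ that sum to one. We then determine, as a function of $P(S)$, the exact worst-case local residual of ADMM with type-I Anderson acceleration. It follows that one step suffices for each bit in $\log_2(1/P(S))$ and for each bit of accuracy. Choosing a scaling thus amounts to choosing a code for the active set. The average code length is minimized by matching leverage scores to activity probabilities. For one natural distribution of the data, the minimizer has a closed form that does not involve $H$ or $A$, and the minimum is the entropy of the active set.

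Several tools come from elsewhere. The distribution $P$ is a determinantal point process [14]. Our residual bound has the form of Kaporin's bound for conjugate gradients [13], but it concerns nonsymmetric matrices. For GMRES, its weaker version also follows from Moret's singular value bound [16]. Scalings with prescribed leverage scores appear in [2], [5]. To our knowledge, the connection to ADMM, the exact bound, and the resulting scaling rule are new.

All convergence results for ADMM in this paper are local and assume exact arithmetic. We do not bound the time needed to identify the active set. As in [9], the scaling optimizes a bound, which need not be attained on a given problem.

## II. PRELIMINARIES AND NOTATION

### A. Notation

The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $\sigma_{\min}$ is the smallest singular value. For $S\subseteq\{1,\dots,m\}$, the matrix $A_S$ consists of the rows of $A$ indexed by $S$. The diagonal matrix $J_S$ has ones on $S$ and zeros elsewhere. We write $\rho^S=\prod_{i\in S}\rho_i$, and $S\triangle S'$ for the symmetric difference. The entropy of a distribution $\pi$ is $\operatorname{Ent}(\pi)=-\sum_S\pi(S)\log_2\pi(S)$. Sums weighted by $\pi$ run over its support.

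### B. Preliminaries

*Definition 1:* A matrix $M$ is *firmly nonexpansive* if $\|Mv\|^2\le\langle v,Mv\rangle$ for all $v$, or equivalently if $\|I-2M\|\le1$.

*Proposition 1:* Suppose that $M$ is firmly nonexpansive and invertible. Then

- (i) $\langle v,M^{-1}v\rangle\ge\|v\|^2$ for all $v$;
- (ii) $\|M\|\le1$ and $\|I-2\theta M\|\le1$ for $\theta\in[0,1]$;
- (iii) $0<\det M\le\sigma_{\min}(M)$.

*Proof.* For (i), apply Definition 1 to $M^{-1}v$. The matrices in (ii) are convex combinations of $I$ and $\pm(I-2M)$. By (i), the eigenvalues of $M^{-1}$ have real part at least one, so $\det M>0$. By (ii), no singular value exceeds one, which gives (iii). $\square$

*Definition 2:* Let $r:\mathbf R^m\to\mathbf R^m$ and $\theta\in(0,1]$. *Anderson acceleration* [1], [23] of the iteration $z^+=z-2\theta r(z)$, with full memory, is

$$\hat z^k=\sum_{j=0}^k\alpha_j^kz^j,\qquad \hat r^k=\sum_{j=0}^k\alpha_j^kr(z^j),\qquad z^{k+1}=\hat z^k-2\theta\hat r^k,$$

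where $\sum_j\alpha_j^k=1$. In *type I*, the weights make $\hat r^k$ orthogonal to $z^1-z^0,\dots,z^k-z^0$. In *type II*, they minimize $\|\hat r^k\|$. If $\hat r^k=0$, all later iterates are set to $\hat z^k$.

Each step evaluates $r$ once. For affine $r$, the two types reduce to the Arnoldi method and to GMRES [23]. We need the following version of this fact.

*Proposition 2:* Suppose that $r(z)=M(z-\bar z)$, with $M$ firmly nonexpansive and invertible. Let

$$\mathcal K_k=\operatorname{span}\{M^jr(z^0)\mid0\le j<k\}.$$

Then both types are well defined, and $\hat r^k=r(\hat z^k)\in\mathcal K_{k+1}$. The iterate $\hat z^k$ is the unique point of $z^0+\mathcal K_k$ whose residual is orthogonal to $\mathcal K_k$ (type I) or has the smallest norm (type II). All $z^k$ and $\hat z^k$ lie within distance $\|z^0-\bar z\|/\sigma_{\min}(M)$ of $\bar z$.

*Proof.* Assume that the affine hull of $z^0,\dots,z^k$ is $z^0+\mathcal K_k$, which holds for $k=0$. Since $\langle v,Mv\rangle>0$ for $v\ne0$, both conditions determine a unique $\hat z^k$, and $\hat r^k\in r(z^0)+M\mathcal K_k\subseteq\mathcal K_{k+1}$. If $\hat r^k\in\mathcal K_k$, then $\hat r^k$ is orthogonal to itself (type I) or to $M\hat r^k$ (type II). In that case it vanishes and $\hat z^k=\bar z$. Otherwise $z^{k+1}$ extends the affine hull to $z^0+\mathcal K_{k+1}$, which completes the induction.

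For type II we have $\|\hat r^k\|\le\|r(z^0)\|\le\|z^0-\bar z\|$. For type I,

$$\|\hat r^k\|^2\le\langle\hat r^k,\hat z^k-\bar z\rangle=\langle\hat r^k,z^0-\bar z\rangle,$$

so again $\|\hat r^k\|\le\|z^0-\bar z\|$. The distance bounds follow from $\hat z^k-\bar z=M^{-1}\hat r^k$ and $z^{k+1}-\bar z=(I-2\theta M)(\hat z^k-\bar z)$. $\square$

## III. PROBLEM FORMULATION

We consider (1) with fixed $H\in\mathbf R^{n\times n}$ and $A\in\mathbf R^{m\times n}$. An *instance* is a choice of $h$, $a$, and bounds $l_i<u_i$, which may be infinite. For each $S\subseteq\{1,\dots,m\}$, let

$$w(S):=\left|\det\begin{bmatrix}H&A_S^T\\A_S&0\end{bmatrix}\right|.$$

*Assumption 1:*

- (i) The matrix $H$ is symmetric positive semi-definite, and $H+A^TA$ is positive definite.
- (ii) The instance has a solution $\bar x$ with multiplier $\bar\mu$ and active set $S$, such that $w(S)>0$ and $\bar\mu_i\ne0$ for all $i\in S$.

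Here $H\bar x+h+A^T\bar\mu=0$, and $S$ contains the constraints that are at either of their bounds. Part (ii) is the usual nondegeneracy condition: a nonsingular KKT matrix and strict complementarity. It implies $|S|\le n$.

*Remark 1:* Linear programs and matrices $A$ with more rows than columns are allowed. So are equality constraints that are enforced in the $x$-update, such as the dynamics in [9, Section VII]. Parameterizing their solutions as $x_0+Zv$ replaces $(H,A)$ by $(Z^THZ,AZ)$, and moves their right-hand side into $h$ and $a$.

## IV. ADMM AND ITS ACTIVE SET DISTRIBUTION

We introduce $y\in[l,u]$ and the scaled constraint $E(Ax+a)=Ey$, where $E$ is positive diagonal. The step-size is absorbed into $E$, so constraint $i$ has penalty $\rho_i=E_{ii}^2$. Let $\Pi$ be the projection onto $[El,Eu]$. In the variable $z=Ey+E^{-1}\mu$, relaxed ADMM reads

$$\begin{aligned}x(z)&=\operatorname*{argmin}_x\left\{\tfrac12x^THx+h^Tx+\tfrac12\|E(Ax+a)-2\Pi(z)+z\|^2\right\}\\r(z)&=\Pi(z)-E(Ax(z)+a)\\z^+&=z-2\theta r(z).\end{aligned}\tag{2}$$

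Standard ADMM has $\theta=\frac12$. Define

$$G:=H+A^TE^2A,\qquad K:=EAG^{-1}A^TE.$$

The matrix $G$ is the one that is factored offline. Since $G\succeq A^TE^2A$, we have $0\preceq K\preceq I$. We call $K_{ii}$ the *leverage score* of constraint $i$. If $H\succ0$, then $K=L(I+L)^{-1}$, where $L=EAH^{-1}A^TE$ is the matrix whose condition number is minimized in [9].

Solving for $x(z)$ shows that $r(z)$ equals $\Pi(z)-K(2\Pi(z)-z)$ plus a constant. By the optimality conditions, $r$ vanishes at $\bar z=E(A\bar x+a)+E^{-1}\bar\mu$. Let $\xi$ be the smallest distance from a coordinate $\bar z_i$ to one of its scaled bounds $E_{ii}l_i$, $E_{ii}u_i$. Assumption 1 gives $\xi>0$, and $\Pi$ has Jacobian $I-J_S$ on the ball $\|z-\bar z\|<\xi$. On this ball,

$$r(z)=M_S(z-\bar z),\qquad M_S:=KJ_S+(I-K)(I-J_S).\tag{3}$$

The matrix $M_S$ is firmly nonexpansive, because $I-2M_S=(2K-I)(I-2J_S)$. The next proposition relates the matrices of different active sets.

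*Proposition 3:* Suppose that Assumption 1(i) holds, and let $P_E(S):=\det M_S$ for all $S\subseteq\{1,\dots,m\}$. Then

$$P_E(S)=\frac{w(S)\rho^S}{\det G},\qquad\sum_SP_E(S)=1,\qquad\sum_{S\ni i}P_E(S)=K_{ii}.\tag{4}$$

Further, for all $S$ and $t$,

$$\det\big(M_S+t(I-M_S)\big)=\sum_{S'}P_E(S')\,t^{|S\triangle S'|}.\tag{5}$$

*Proof.* Column $i$ of $M_S$ is taken from $K$ if $i\in S$, and from $I-K$ otherwise. For diagonal $X$ and $Y$, multilinearity therefore gives

$$\det\big(KX+(I-K)Y\big)=\sum_{S'}P_E(S')\prod_{i\in S'}X_{ii}\prod_{i\notin S'}Y_{ii}.\tag{6}$$

Setting $X=Y=I$ gives the second identity in (4), and differentiating with respect to $X_{ii}$ at this point gives the third. Setting $X=J_S+t(I-J_S)$ and $Y=tJ_S+I-J_S$ gives (5).

For $Y=I$, Sylvester's determinant identity shows that the left side of (6) is $\det(H+A^TEXEA)/\det G$. Let $X_{ii}=t/\rho_i$ on $S$ and $X_{ii}=0$ elsewhere, divide by $t^{|S|}$, and let $t\to\infty$. The right side of (6) tends to $P_E(S)/\rho^S$. The left side tends to $w(S)/\det G$, since

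$$t^{-|S|}\det(H+tA_S^TA_S)=\left|\det\begin{bmatrix}H&A_S^T\\A_S&-t^{-1}I\end{bmatrix}\right|.\qquad\square$$

Thus $P_E$ is the determinantal point process with marginal kernel $K$, see [14]. Under Assumption 1, $P_E(S)>0$ and $M_S$ is invertible.

*Definition 3:* The *code length* of $S$ under the scaling $E$ is $b_E(S):=-\log_2P_E(S)$.

By (4), $\sum_S2^{-b_E(S)}=1$ for every scaling. A change of scaling that shortens the code of one active set must lengthen that of another.

## V. ACCELERATED ADMM

We next show that the code length bounds the number of accelerated steps. We consider starting points with

$$\|z^0-\bar z\|<\xi\,\sigma_{\min}(M_S).\tag{7}$$

Standard ADMM reaches this ball from any point. Indeed, it converges to a zero of $r$ [4], the set of zeros is convex, and $\bar z$ is an isolated zero by (3).

*Proposition 4:* Suppose that Assumption 1 and (7) hold, and let $b=b_E(S)$. Then Anderson acceleration of (2), of either type and with any $\theta\in(0,1]$, satisfies

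$$\|r(\hat z^k)\|\le\big(2^{b/k}-1\big)^{k/2}\,\|r(z^0)\|\le2^{b-k}\,\|r(z^0)\|\tag{8}$$

for all $k\ge1$. In particular, the residual is reduced by a factor $\epsilon\in(0,1)$ within $\lceil b+\log_2(1/\epsilon)\rceil$ steps.

The proof is in Appendix I. The first bound in (8) is superlinear, and behaves as $(b\ln2/k)^{k/2}$ for large $k$. By Proposition 1(iii), $\|\hat z^k-\bar z\|\le2^b\|r(\hat z^k)\|$, so the same accuracy in $z$ costs at most $\lceil b\rceil$ further steps. Since the method terminates within $m$ steps, (8) is of most interest when $b$ is much smaller than $m$.

The following result, proven in Appendix II, shows that the first bound in (8) is the exact worst case for type I.

*Proposition 5:* For every $b>0$ and $k\ge1$, there is a linear program with $k+1$ constraints that satisfies Assumption 1 and has $b_I(S)=b$. With $E=I$, it has starting points $z^0\ne\bar z$ arbitrarily close to $\bar z$ such that:

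- (i) type I attains the first bound in (8) with equality;
- (ii) every $z\in z^0+\mathcal K_k$ satisfies
$$\|M_S(z-\bar z)\|\ge\frac{\min\{1,(2^{b/k}-1)^{k/2}\}}{\sqrt{k+1}}\,\|r(z^0)\|.$$

Part (ii) applies to type II, and also to momentum, averaging, and varying relaxation, as long as the iterates stay in the ball where (3) holds. For $k\le b$, none of these can guarantee a reduction factor below $1/\sqrt{k+1}$ after $k$ steps. The cost of one step per bit of code length can therefore not be lowered by such methods.

### A. Preconditioning

Suppose now that the instance is random and satisfies Assumption 1 almost surely. Let $\pi$ be the distribution of its active set, and let $p_i$ be the probability that constraint $i$ is active. Nothing else is assumed about the distribution, which may be the empirical one from a closed-loop simulation. The average code length is the cross-entropy

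$$B(E):=\sum_S\pi(S)\,b_E(S)\ge\operatorname{Ent}(\pi),$$

where the inequality is Gibbs' inequality. If every instance is started according to (7), the average number of steps in Proposition 4 is at most

$$B(E)+\log_2(1/\epsilon)+1.\tag{9}$$

*Proposition 6:* The function $B$ is convex in $(\log\rho_1,\dots,\log\rho_m)$, and the following hold.

- (i) A scaling minimizes $B$ if and only if
$$K_{ii}=p_i,\qquad i=1,\dots,m.\tag{10}$$
- (ii) A minimizer exists if and only if $p$ lies in the relative interior of the convex hull of the indicator vectors of the sets $S$ with $w(S)>0$. If $H\succ0$ and $A$ has full row rank, this means that $0<p_i<1$ for all $i$.
- (iii) Suppose that all $p_i>0$, and repeat the simultaneous update
$$\rho_i^+=\rho_i\,p_i/K_{ii},\qquad i=1,\dots,m,\tag{11}$$
from any positive starting point. Then $K_{ii}\to p_i$, and $B$ decreases to its infimum.

The proof is in Appendix III. Condition (10) is moment matching in an exponential family [22], and (11) is a weighted, regularized form of Tyler's iteration [20]. Although $\pi$ may be supported on exponentially many sets, only the $m$ activity probabilities are needed to optimize (9).

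*Remark 2:* The bound (8) does not detect clustered eigenvalues. If $A=I$, $H$ is positive diagonal, and $E^2=H$, then $M_S=\frac12I$ and one step suffices, although $b_E(S)=m$. The rule (10) is meant for problems that no diagonal scaling makes well conditioned, but whose active sets are fairly predictable.

### B. Uniformly distributed offsets

In general $B(E)$ exceeds the entropy, since $\pi$ need not be of the form $P_E$. We now give a model in which the gap vanishes. The offset $a$ is drawn uniformly among those for which the multipliers respect given limits, such as the weights of an exact penalty.

*Proposition 7:* Suppose that $H\succ0$, and fix $h$, finite bounds $l,u$, and limits $\Lambda_i>0$. Let $a$ be uniformly distributed on the set of offsets for which (1) has a solution with a multiplier satisfying $|\mu_i|\le\Lambda_i$ for all $i$. Then Assumption 1 holds almost surely, and the scaling

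$$\rho_i=\frac{2\Lambda_i}{u_i-l_i}\tag{12}$$

satisfies $P_E=\pi$. Hence it minimizes $B$, and $B(E)=\operatorname{Ent}(\pi)$.

*Proof.* Let $Q=AH^{-1}A^T$. Eliminating $x$ from the optimality conditions gives

$$a=AH^{-1}h+y+Q\mu,$$

where $\mu$ is normal to $[l,u]$ at $y$. Fix a set $S$, and choose the lower or upper bound for each $i\in S$. Then $y_i$ ranges over $[l_i,u_i]$ for $i\notin S$, and $\mu_i$ ranges over an interval of length $\Lambda_i$ for $i\in S$. The corresponding offsets form a parallelepiped of volume

$$\det(Q_{SS})\prod_{i\in S}\Lambda_i\prod_{i\notin S}(u_i-l_i),$$

and $\det(Q_{SS})=w(S)/\det H$ by a Schur complement.

An interior point of such a parallelepiped satisfies Assumption 1. Its solution and multiplier are unique, since $H\succ0$ and $A_S$ has full row rank. The interiors are therefore disjoint, and they cover the set of offsets up to a null set. Each $S$ has $2^{|S|}$ choices of bounds, so $\pi(S)$ is proportional to $w(S)\rho^S$ with $\rho$ as in (12). The claim now follows from (4). $\square$

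A related tiling is used in [7] to sample determinantal point processes by linear programming.

Let $s=\sum_ip_i$ be the average number of active constraints. Subadditivity and concavity of the entropy give $\operatorname{Ent}(\pi)\le s\log_2(em/s)$. In the model of Proposition 7, the average number of local steps is thus at most

$$s\log_2(em/s)+\log_2(1/\epsilon)+1,$$

however badly conditioned $H$ and $A$ are.

## VI. EXTENSIONS

Definition 2 stores all previous iterates. In this section we show that the code length also gives bounds when this storage is unavailable, and when no acceleration is used.

### A. Constant memory

Let $\Sigma=2J_S-I$. Under (7), this matrix can be read off from $z^0$. The matrix

$$W:=M_S\Sigma=K+J_S-I$$

is symmetric, so MINRES [17] applies to it. Each MINRES step needs one multiplication by $K$, as does a step of ADMM, and only a fixed number of vectors are stored.

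*Proposition 8:* Suppose that Assumption 1 and (7) hold. Let $v^k$ be the MINRES iterates for $Wv=-r(z^0)$ with $v^0=0$. Then, for all $k\ge1$,

$$\|r(z^0+\Sigma v^k)\|\le2^{\,b_E(S)+1-k}\,\|r(z^0)\|.$$

*Proof.* The argument is in the spirit of [16]. Write $r_0=r(z^0)$ and $V=[r_0,Wr_0,\dots,W^{k-1}r_0]$. The norm of $r_0+Wv^k$ is the distance from $r_0$ to the range of $WV$. It is at most $\|r_0\|$, so by (7) the point $z^0+\Sigma v^k$ lies in the ball where (3) holds, and its residual is $r_0+Wv^k$.

If $V$ has dependent columns, its range is invariant under the invertible matrix $W$, and the distance is zero. Otherwise, let $\operatorname{vol}(V)=\det(V^TV)^{1/2}$. Since $[r_0,WV]=[V,W^kr_0]$, the distance equals

$$\frac{\operatorname{vol}([r_0,WV])}{\operatorname{vol}(WV)}=\frac{\operatorname{vol}(V)}{\operatorname{vol}(WV)}\operatorname{dist}(W^kr_0,\operatorname{range}V).$$

The ratio $\operatorname{vol}(WV)/\operatorname{vol}(V)$ is at least the product of the $k$ smallest singular values of $W$. Because $\|W\|\le1$, this product is at least $|\det W|=P_E(S)$. The monic Chebyshev polynomial of degree $k$ on $[-1,1]$ shows that the last distance is at most $2^{1-k}\|r_0\|$. $\square$

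The count (9) therefore grows by only one step, and it is still optimized by (10).

### B. No acceleration

The local linear rate of standard ADMM is the spectral radius of $I-M_S$, which we denote by $\delta(S)$. The quantity $1/(1-\delta(S))$ measures the number of iterations per digit.

*Proposition 9:* In the setting of Section V-A, every positive diagonal $E$ satisfies

$$\frac{B(E)}{\min(m,2n)}\le\sum_S\pi(S)\log_2\frac1{1-\delta(S)}\le B(E)-\operatorname{Ent}(\pi)+\log_2(m^2+m+2).$$

The proof is in Appendix IV. A scaling that satisfies (10) minimizes both bounds.

Since $B(E)\ge\operatorname{Ent}(\pi)$, the lower bound limits what any scaling can achieve. For example, let $n=1$, $H=1$, and $A=\mathbf 1\in\mathbf R^m$, and let exactly one uniformly chosen constraint be active. Every scaling has pseudo condition number one. Yet for every scaling, the geometric mean of $1/(1-\delta(S))$ is at least $\sqrt m$.

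## VII. EXAMPLE

We compare (10) analytically with condition number minimization, on problems that satisfy all the assumptions of [9]. Let $m=4q$ for a positive integer $q$, and consider

$$\text{minimize }\ \tfrac12x^THx+h^Tx\quad\text{subject to }\ x\ge0,$$

where $H=\operatorname{diag}(H_0,H_0)$. The matrix $H_0\in\mathbf R^{2q\times2q}$ has eigenvalues $\beta,\beta^2,\dots,\beta^{2q}$ with $\beta\ge m$. Its unit eigenvectors for the two extreme eigenvalues are chosen to have all entries $\pm(2q)^{-1/2}$.

Let $S_0$ be the index set of the second block. The active set is $S=S_0\triangle\{i\}$, where $i$ is uniform on $\{1,\dots,m\}$. It is produced by $\bar x=(I-J_S)\mathbf 1$, $\bar\mu=-J_S\mathbf 1$, and $h=-H\bar x-\bar\mu$.

*Proposition 10:* For each instance, count the Anderson steps of either type needed to reduce the residual in (2) by a factor $\frac14$, from the worst starting point that satisfies (7).

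- (i) A scaling that satisfies (10) exists, and its average count is at most $\log_2m+5$.
- (ii) For every positive diagonal $E$ that minimizes the condition number of $EH^{-1}E$, the average count is at least $m/8$.

The proof is in Appendix V. Multiplying $E$ by a scalar does not change the condition number, so (ii) holds for every choice of step-size.

## VIII. CONCLUSIONS

A diagonal scaling in ADMM assigns a code length to every active set of a quadratic program. Near a nondegenerate solution, accelerated ADMM needs at most one step per bit of code length and one per bit of accuracy, and we have determined the exact worst-case residual for type-I acceleration. The average bound is optimized by matching leverage scores to activity probabilities. The effect of this scaling on the identification phase, and its performance in finite precision, remain to be studied.

## REFERENCES

- [1] D. G. Anderson. Iterative procedures for nonlinear integral equations. *Journal of the ACM*, 12(4):547–560, 1965.
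- [2] F. Barthe. On a reverse form of the Brascamp-Lieb inequality. *Inventiones Mathematicae*, 134:335–361, 1998.
- [3] D. Boley. Local linear convergence of the alternating direction method of multipliers on quadratic or linear programs. *SIAM Journal on Optimization*, 23(4):2183–2207, 2013.
- [4] J. Eckstein and D. P. Bertsekas. On the Douglas-Rachford splitting method and the proximal point algorithm for maximal monotone operators. *Mathematical Programming*, 55:293–318, 1992.
- [5] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65(4):612–625, 2002.
- [6] A. Fu, J. Zhang, and S. Boyd. Anderson accelerated Douglas-Rachford splitting. *SIAM Journal on Scientific Computing*, 42(6), 2020.
- [7] G. Gautier, R. Bardenet, and M. Valko. Zonotope hit-and-run for efficient sampling from projection DPPs. In *International Conference on Machine Learning*, 2017.
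- [8] E. Ghadimi, A. Teixeira, I. Shames, and M. Johansson. Optimal parameter selection for the alternating direction method of multipliers (ADMM): Quadratic problems. *IEEE Transactions on Automatic Control*, 60(3):644–658, 2015.
- [9] P. Giselsson and S. Boyd. Diagonal scaling in Douglas-Rachford splitting and ADMM. In *IEEE Conference on Decision and Control*, 2014.
- [10] P. Giselsson and S. Boyd. Linear convergence and metric selection for Douglas-Rachford splitting and ADMM. *IEEE Transactions on Automatic Control*, 62(2):532–544, 2017.
- [11] A. Greenbaum. Comparison of splittings used with the conjugate gradient algorithm. *Numerische Mathematik*, 33, 1979.
- [12] J. Ichnowski et al. Accelerating quadratic optimization with reinforcement learning. In *Advances in Neural Information Processing Systems*, 2021.
- [13] I. E. Kaporin. New convergence results and preconditioning strategies for the conjugate gradient method. *Numerical Linear Algebra with Applications*, 1(2):179–210, 1994.
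- [14] A. Kulesza and B. Taskar. Determinantal point processes for machine learning. *Foundations and Trends in Machine Learning*, 5(2–3):123–286, 2012.
- [15] J. Liang, J. Fadili, and G. Peyré. Local convergence properties of Douglas-Rachford and alternating direction method of multipliers. *Journal of Optimization Theory and Applications*, 172:874–913, 2017.
- [16] I. Moret. A note on the superlinear convergence of GMRES. *SIAM Journal on Numerical Analysis*, 34(2):513–516, 1997.
- [17] C. C. Paige and M. A. Saunders. Solution of sparse indefinite systems of linear equations. *SIAM Journal on Numerical Analysis*, 12(4):617–629, 1975.
- [18] G. B. Pereira and P. J. Goulart. Krylov subspace acceleration for first-order splitting methods in convex quadratic programming. Preprint, 2025.
- [19] B. Stellato, G. Banjac, P. Goulart, A. Bemporad, and S. Boyd. OSQP: An operator splitting solver for quadratic programs. *Mathematical Programming Computation*, 12(4):637–672, 2020.
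- [20] D. E. Tyler. A distribution-free M-estimator of multivariate scatter. *Annals of Statistics*, 15(1):234–251, 1987.
- [21] P. C. N. Verheijen, D. Goswami, and M. Lazar. SuperADMM: Solving quadratic programs faster with dynamic weighting ADMM. arXiv:2506.11608, 2025.
- [22] M. J. Wainwright and M. I. Jordan. Graphical models, exponential families, and variational inference. *Foundations and Trends in Machine Learning*, 1(1–2):1–305, 2008.
- [23] H. F. Walker and P. Ni. Anderson acceleration for fixed-point iterations. *SIAM Journal on Numerical Analysis*, 49(4):1715–1735, 2011.
- [24] A. Zaupa and M. Johansson. An adaptive multi-parameter ADMM algorithm for embedded MPC. arXiv:2609.12992, 2026.
- [25] J. Zhang, B. O'Donoghue, and S. Boyd. Globally convergent type-I Anderson acceleration for nonsmooth fixed-point iterations. *SIAM Journal on Optimization*, 30(4):3170–3197, 2020.
- [26] R. Y. Zhang and J. K. White. GMRES-accelerated ADMM for quadratic objectives. *SIAM Journal on Optimization*, 28(4):3025–3056, 2018.
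- [27] W. Zhang, W. Gao, and M. Udell. Operator splitting methods with online scaling. arXiv:2609.10732, 2026.

## APPENDIX I: PROOF OF PROPOSITION 4

*Proof.* Let $M=M_S$. By Proposition 2 and (7), the iterates for the affine map $M(z-\bar z)$ stay in the ball where (3) holds. They therefore coincide with the iterates for (2). Type II minimizes the residual over $z^0+\mathcal K_k$, so it suffices to treat type I.

Write $r_j=\hat r^j$. We may assume that $r_0,\dots,r_k$ are nonzero. Since $r_j\in\mathcal K_{j+1}$ and $r_j\perp\mathcal K_j$, the vectors $r_0,\dots,r_j$ form an orthogonal basis of $\mathcal K_{j+1}$.

Let $V_j=\mathcal K_j^\perp$. Let $N_j:V_j\to V_j$ be $M^{-1}$ followed by the orthogonal projection onto $V_j$, and let $d_j=\det N_j$. Proposition 1(i) gives

$$\langle v,N_jv\rangle\ge\|v\|^2,\qquad v\in V_j.\tag{13}$$

The eigenvalues of $N_j$ thus have real part at least one, so $d_j\ge1$. Also, $d_0=1/\det M=2^b$.

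Fix $j<k$. The vector $s_j=r_j-r_{j+1}$ lies in $V_j$, and $M^{-1}s_j=\hat z^j-\hat z^{j+1}\in\mathcal K_{j+1}$. The projection of $\mathcal K_{j+1}$ onto $V_j$ is spanned by $r_j$, so $N_js_j=c_jr_j$ for a scalar $c_j$.

The space $V_j$ is the orthogonal sum of $\operatorname{span}\{r_j\}$ and $V_{j+1}$. Cramer's rule in a corresponding orthonormal basis gives

$$\langle r_j,N_j^{-1}r_j\rangle=\frac{d_{j+1}}{d_j}\|r_j\|^2.$$

Taking the inner product of $s_j=c_jN_j^{-1}r_j$ with $r_j$, we get $c_j=d_j/d_{j+1}$. Now (13) with $v=s_j$ yields

$$\|r_j\|^2+\|r_{j+1}\|^2=\|s_j\|^2\le\langle s_j,N_js_j\rangle=\frac{d_j}{d_{j+1}}\|r_j\|^2.\tag{14}$$

With $q_j=\|r_{j+1}\|^2/\|r_j\|^2$, it follows that $\prod_{j<k}(1+q_j)\le d_0/d_k\le2^b$. Jensen's inequality for the convex function $t\mapsto\ln(1+e^t)$ then gives

$$1+\left(\frac{\|r_k\|}{\|r_0\|}\right)^{2/k}=1+\prod_{j<k}q_j^{1/k}\le\prod_{j<k}(1+q_j)^{1/k}\le2^{b/k}.$$

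This is the first inequality in (8). The second follows from $t-1\le t^2/4$ with $t=2^{b/k}$. $\square$

## APPENDIX II: PROOF OF PROPOSITION 5

*Proof.* We first construct a matrix with the required behavior, and then realize it by a linear program.

Let $q=2^{b/k}-1$, and choose an orthogonal basis $r_0,\dots,r_k$ of $\mathbf R^{k+1}$ with $\|r_j\|^2=q^j$. Define $N$ by

$$\langle r_j,Nr_i\rangle=\begin{cases}\|r_j\|^2,&i\le j,\\-\|r_i\|^2,&i>j.\end{cases}$$

Then $N-I$ is skew-symmetric, so $N$ is invertible and $M=N^{-1}$ is firmly nonexpansive. Consider the residual map $v\mapsto Mv$ and the points $v_j=Nr_j$, and start at $v_0$.

By the definition of $N$, the vector $v_j-v_0$ is orthogonal to $r_j,\dots,r_k$, so it lies in $\operatorname{span}\{r_0,\dots,r_{j-1}\}$. Suppose that this span is $\mathcal K_j$, which holds for $j=1$. Then $v_j\in v_0+\mathcal K_j$, and its residual $r_j$ is orthogonal to $\mathcal K_j$. Hence $v_j$ is the type-I iterate, and $\mathcal K_{j+1}=\operatorname{span}\{r_0,\dots,r_j\}$. By induction, the type-I residuals are $r_0,\dots,r_k$.

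Equality holds in (13) and therefore in (14), so $d_j/d_{j+1}=1+q$. Further, $V_k$ is spanned by $r_k$, so $d_k=1$. Thus $\det N=(1+q)^k=2^b$, and $\|r_k\|=q^{k/2}\|r_0\|$ attains the first bound in (8).

The residuals of the points in $v_0+\mathcal K_k$ form a $k$-dimensional affine space that contains $r_0,\dots,r_k$, and hence is their affine hull. By orthogonality, the smallest squared norm in this hull is

$$\Big(\sum_{j=0}^kq^{-j}\Big)^{-1}\ge\frac{\min\{1,q^k\}}{k+1}.$$

This proves both claims for $M$.

By the real normal form of skew-symmetric matrices, $N$ is orthogonally similar to

$$\begin{bmatrix}I&F^T\\-F&I\end{bmatrix}\tag{15}$$

for some $F\in\mathbf R^{(k+1-n)\times n}$, where $n=\lfloor(k+1)/2\rfloor$. Consider the linear program

$$\text{minimize }\ \mathbf 1^Tx\quad\text{subject to }\ x\ge0,\ \ Fx\ge-\mathbf 1.$$

It has $A^T=[\,I\ \ F^T\,]$ and satisfies Assumption 1 with $\bar x=0$ and $S=\{1,\dots,n\}$. For $E=I$, the matrix $K$ is the orthogonal projector onto the range of $A$. The rows of $C=[\,-F\ \ I\,]$ are orthogonal to this range, so $A^TK=A^T$ and $CK=0$. From (3) we get $A^TM_S=[\,I\ \ 0\,]$ and $CM_S=[\,0\ \ I\,]$. Hence $M_S^{-1}$ is the matrix (15).

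Both claims are invariant under an orthogonal change of basis and under scaling of $z^0-\bar z$, so they hold for this linear program. $\square$

## APPENDIX III: PROOF OF PROPOSITION 6

*Proof.* Let $t_i=\log_2\rho_i$. By (4), up to an additive constant,

$$B=\log_2\det G-\sum_ip_it_i,\qquad\det G=\sum_Sw(S)\,2^{\sum_{i\in S}t_i}.$$

This is a log-sum-exp function minus a linear one, so it is convex. By (4), $\partial B/\partial t_i=K_{ii}-p_i$, which proves (i).

The distributions $P_E$ form a full exponential family on the finite set $\{S\mid w(S)>0\}$, with the indicator vector as statistic. The mean vectors of such a family fill exactly the relative interior of the convex hull of the values of the statistic ([22, Theorem 3.3], applied in the affine hull). This gives (ii). If $H\succ0$ and $A$ has full row rank, then all $w(S)>0$ and the convex hull is the unit cube.

For (iii), note that $p_i>0$ implies $w(S)>0$ for some $S\ni i$. Hence $K_{ii}>0$ and (11) is well defined. The function $\ln\det G$ is concave in $\rho$, with partial derivatives $K_{ii}/\rho_i$. One update therefore increases it by at most $\sum_i(p_i-K_{ii})$, and

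$$(B-B^+)\ln2\ge\sum_i\Big(p_i\ln\frac{p_i}{K_{ii}}-p_i+K_{ii}\Big)\ge\sum_i\big(\sqrt{p_i}-\sqrt{K_{ii}}\big)^2,$$

where we used $\ln s\ge2(1-s^{-1/2})$.

Let $t^j$ be the iterates. Since $B\ge0$ and $p_i,K_{ii}\le1$, the gradients $\nabla B(t^j)$ are square summable. In particular, $K_{ii}\to p_i>0$, so the increments $\log_2(p_i/K_{ii})$ are square summable as well. By Cauchy-Schwarz, $\|t^j\|=O(\sqrt j)$. Square summability also gives $\liminf_j\sqrt j\,\|\nabla B(t^j)\|=0$. For any fixed $t$, convexity now implies

$$\liminf_j\big(B(t^j)-B(t)\big)\le\liminf_j\|\nabla B(t^j)\|\,\|t^j-t\|=0.$$

As $B(t^j)$ is nonincreasing, it converges to the infimum. $\square$

## APPENDIX IV: PROOF OF PROPOSITION 9

*Proof.* Fix $S$ with $w(S)>0$. The eigenvalues $\nu$ of $M_S^{-1}-I$ have nonnegative real part by Proposition 1(i). The eigenvalues of $I-M_S$ are $\lambda=\nu/(1+\nu)$. Hence $\delta(S)<1$, and

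$$\frac1{1-|\lambda|^2}=\frac{|1+\nu|^2}{1+2\operatorname{Re}\nu}.\tag{16}$$

For the lower bound, note that $I-M_S=J_S+K(I-2J_S)$ has rank at most $|S|+n\le2n$. At most $\min(m,2n)$ eigenvalues of $M_S$ therefore differ from one, and each has modulus at least $1-\delta(S)$. Thus $P_E(S)\ge(1-\delta(S))^{\min(m,2n)}$. Taking logarithms and averaging gives the claim.

For the upper bound, (5) gives

$$\prod_\nu(1+t\nu)=\frac1{P_E(S)}\sum_{S'}P_E(S')\,t^{|S\triangle S'|}.\tag{17}$$

Over the reals, the left side splits into factors $1+t\nu$ for real $\nu$ and $1+2t\operatorname{Re}\nu+t^2|\nu|^2$ for conjugate pairs. In both cases, (16) is at most the value of the corresponding factor at $t=1$. All factors have nonnegative coefficients and constant term one, so this value is at most the sum of the coefficients of $1$, $t$, and $t^2$ in (17). With

$$R(S)=\sum_{S':\,|S\triangle S'|\le2}P_E(S'),$$

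we conclude that

$$\frac1{1-\delta(S)}\le\frac2{1-\delta(S)^2}\le\frac{2R(S)}{P_E(S)}.$$

Each $S'$ contributes to $R(S)$ for $1+m+\binom m2$ sets $S$, so $\sum_S2R(S)\le m^2+m+2$. By Jensen's inequality,

$$\begin{aligned}\sum_S\pi(S)\log_2\frac{2R(S)}{P_E(S)}&=B(E)-\operatorname{Ent}(\pi)+\sum_S\pi(S)\log_2\frac{2R(S)}{\pi(S)}\\&\le B(E)-\operatorname{Ent}(\pi)+\log_2(m^2+m+2).\qquad\square\end{aligned}$$

## APPENDIX V: PROOF OF PROPOSITION 10

*Proof of (i).* All $p_i$ lie in $(0,1)$, so by Proposition 6 a scaling satisfying (10) exists and minimizes $B$. We bound the minimum by the trial scaling

$$\rho_i=\frac1{m(H^{-1})_{ii}}\ \ (i\notin S_0),\qquad\rho_i=mH_{ii}\ \ (i\in S_0).$$

If $E_1$ and $E_2$ are its two blocks, then

$$M_{S_0}^{-1}=I+\operatorname{diag}\big(E_1H_0^{-1}E_1,\ E_2^{-1}H_0E_2^{-1}\big).$$

This matrix is positive definite with diagonal entries $1+1/m$. Hadamard's inequality gives $1/P_E(S_0)\le(1+1/m)^m\le e$.

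Since $A=I$, the weight $w(S)$ is the principal minor of $H$ on the complement of $S$. By (4), the ratio $P_E(S_0\triangle\{i\})/P_E(S_0)$ equals $\rho_i(H^{-1})_{ii}$ for $i\notin S_0$ and $H_{ii}/\rho_i$ for $i\in S_0$. Both values are $1/m$. Hence $\min B\le\log_2(em)$, and (9) with $\epsilon=\frac14$ gives the claim.

*Proof of (ii).* The condition number is the ratio of the largest to the smallest value of $v^THv/v^TE^2v$. For both extreme unit eigenvectors of a block, the denominator equals the mean of the $\rho_i$ in that block. The condition number is therefore at least $\beta^{2q-1}$, which is its value at $E=I$. Equality requires the two block means to agree and the top eigenvector $v$ of each block to maximize the quotient. Then $E^2v$ is parallel to $Hv$, and hence to $v$. As $v$ has no zero entries within its block, $E^2=\gamma I$ for some $\gamma>0$.

For this scaling, the two blocks of $M_{S_0}$ are symmetric, with eigenvalues $\beta^j/(\gamma+\beta^j)$ and $\gamma/(\gamma+\beta^j)$ respectively. If $\gamma\ge\beta^q$, select the first block and the indices $j\le q$. Otherwise, select the second block and the indices $j>q$. In both cases we obtain eigenvalues $0<\lambda_1<\dots<\lambda_q$ with $\lambda_{j+1}/\lambda_j\ge\beta/2$. With probability $\frac12$, the index $i$ lies in the other block, and the selected block is then also a block of $M_S$.

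We now use the interpolation argument of [11]. Every polynomial $\phi$ of degree less than $q$ satisfies

$$\phi(0)=\sum_jc_j\phi(\lambda_j),\qquad c_j=\prod_{j'\ne j}\frac{\lambda_{j'}}{\lambda_{j'}-\lambda_j}.$$

With $\eta=2/\beta\le1/(2q)$, the eigenvalue ratios give $|c_j|\le\eta^{j-1}(1-\eta)^{-(q-1)}$. Hence $\sum_j|c_j|\le(1-\eta)^{-q}\le2$.

Let $r_0$ have component $|c_j|^{1/2}$ along the unit eigenvector of $\lambda_j$, and no other components, so that $\|r_0\|^2\le2$. If $\phi(0)=1$, Cauchy-Schwarz gives $1\le\|r_0\|\,\|\phi(M_S)r_0\|$, and therefore $\|\phi(M_S)r_0\|\ge\frac12\|r_0\|$.

Choose $z^0-\bar z$ to be a nonzero multiple of $M_S^{-1}r_0$ that is small enough for (7). By Proposition 2, the residual after $k$ steps is $\phi(M_S)r(z^0)$, where $\phi(0)=1$ and $\phi$ has degree at most $k$. With probability at least $\frac12$, at least $q=m/4$ steps are thus needed, and the average count is at least $m/8$. $\square$
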